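# A Phase Transition in Agnostic Pointwise-Competitive Classification with Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise-competitive classifier may abstain, but wherever it predicts it must agree with the best hypothesis in its class. Wiener and El-Yaniv (2015) bounded the rejection rate of such classifiers for axis-aligned rectangles under product distributions, assuming a $(\beta_1,\beta)$-Bernstein condition. We determine the optimal rate, up to logarithmic factors, in both the dimension $d$ and the sample size $m$. We assume that $\beta$ and $\beta_1\ge24$ are fixed and that the best rectangle has mass at least a fixed $\lambda\le 3/4$. For $\beta>1/2$ the rate is $\min\{1,(d/m)^{\beta/(2-\beta)}\}$, with no factor for the disagreement coefficient. For $\beta\le1/2$ it is $\min\{1,d\,(d/m)^{\beta/(2-\beta)}\}$. The sample size needed for a small constant rejection rate therefore jumps from about $d$ to about $d^4$ at $\beta=1/2$.

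The same threshold governs computation, for strategies that must be pointwise competitive under every label distribution over the uniform cube. Polynomial time suffices for $\beta>1/2$. A small constant rejection rate is out of reach in polynomial time for $\beta<1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and for $\beta=1/2$ unless 3SAT has a randomized $2^{n^{1-\Omega(1)}}$-time algorithm.

## 1. Introduction

How many more examples does it take to certify the predictions of the best model than to approximate them? Wiener and El-Yaniv (2015) showed that certification is possible in noisy problems if the learner may abstain. Their low-error selective strategy (LESS) predicts only where all hypotheses with small training error agree. One of their two main applications concerns axis-aligned rectangles in $\mathbb R^d$ under product distributions. With the dimension made explicit, their Corollary 14 bounds the rejection rate by $\tilde O(d\,(d/m)^{\beta/2})$, where $\beta$ is the exponent of the Bernstein condition.

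Localized deviation bounds from active learning improve the exponent to $\beta/(2-\beta)$ (see Section 7). The resulting bound is still a product of two terms. The first, $(d/m)^{\beta/(2-\beta)}$, bounds the distance from the empirical risk minimizer (ERM) to the best rectangle. The second, $d$, is the disagreement coefficient, and it is the apparent price of certification.

We show that this price disappears when $\beta>1/2$ and is unavoidable when $\beta\le1/2$. Fix the Bernstein parameters $\beta$ and $\beta_1\ge 24$, and a lower bound $\lambda\le3/4$ on the mass of the best rectangle. Corollary 13 states that, up to logarithmic factors, the minimax rejection rate is

$$
1-\Phi\;\asymp\;\begin{cases}\min\{1,\ (d/m)^{\beta/(2-\beta)}\}, & \beta>1/2,\\[2pt] \min\{1,\ d\,(d/m)^{\beta/(2-\beta)}\}, & \beta\le1/2.\end{cases}\tag{1}
$$

A small constant rejection rate thus takes about $d$ examples in the first case and about $d^{2/\beta}\ge d^4$ in the second. In both cases about $d$ examples already make the ERM agree with the best rectangle on most points. The lower bounds apply to every strategy, even one that knows the marginal and the noise parameters.

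The threshold has a geometric explanation. Move the sides of the best rectangle by a total amount $t$. The Bernstein condition makes the risk grow by at least order $t^{1/\beta}$, while interactions between sides contribute at most order $t^2$. For $\beta>1/2$ the interactions are negligible, and the $d$ sides share a single budget of uncertainty. Sections 3 and 4 give a strategy that exploits this. For $\beta\le1/2$ the interactions can encode a quadratic program. In Section 5 we use one to make faint signals on many sides decide which one of many other sides moves.

Wiener and El-Yaniv also raise, for halfspaces, the question of whether the computational hardness of ERM persists under well-behaved distributions. Section 6 treats the corresponding question for pointwise-competitive rectangles under the uniform distribution. Under standard worst-case hardness assumptions, and when validity is required for all label distributions, polynomial time suffices exactly when $\beta>1/2$.

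## 2. Pointwise-Competitive Rectangles: Preliminary Definitions

A *rectangle* is a tuple $A=(A_1,\dots,A_d)$ of closed intervals, called its *sides*, which may be empty or unbounded. We also write $A$ for their product, and for the classifier that is $+1$ on this product and $-1$ elsewhere. Let $\mathcal F$ be the class of all rectangles.

Let $P$ be a distribution over $\mathbb R^d\times\{\pm1\}$ with marginal $\mu$, and put $\nu(A)\triangleq\mathbb E[Y\mathbf 1_A(X)]$. The 0/1 risk is $R(A)=P(Y=1)-\nu(A)$. Hats denote empirical versions over an i.i.d. sample $S_m$. Given a risk minimizer $A^*\in\mathcal F$, let

$$\mathcal E(A)\triangleq R(A)-R(A^*),\qquad \rho(A)\triangleq\mu(A\triangle A^*).$$

For the 0/1 loss, the $(\beta_1,\beta)$-*Bernstein condition*, with $\beta_1\ge1$ and $0<\beta\le1$, reads

$$\rho(A)\le\beta_1\,\mathcal E(A)^{\beta}\quad\text{for all }A\in\mathcal F.\tag{2}$$

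We use two families of distributions.

- $\mathcal P$ contains every $P$ whose marginal is a product $\mu_1\times\dots\times\mu_d$ with continuous CDFs, and which has a minimizer $A^*$ satisfying (2) and $\mu(A^*)\ge\lambda$.
- $\mathcal U$ contains every $P$ whose marginal is uniform on $[0,1]^d$. For these we take the domain to be the cube.

Throughout, $0<\delta\le1/4$, and

$$\kappa\triangleq\frac1\beta,\qquad a\triangleq\frac{\beta}{2-\beta}=\frac1{2\kappa-1},\qquad b\triangleq\Big(\frac{\lambda}{2\beta_1}\Big)^{\kappa}.$$

A *strategy* maps $S_m$, possibly at random, to a selective classifier $(f,g)$. This classifier predicts $f(x)$ if $g(x)=1$ and abstains if $g(x)=0$. Its *coverage* is $\Phi\triangleq\mu\{g=1\}$ and its *rejection rate* is $1-\Phi$. A strategy is *$\delta$-valid* on a family if, for each $P$ in the family and each risk minimizer $A^*$, with probability at least $1-\delta$ we have $f(x)=A^*(x)$ wherever $g(x)=1$. For $G\subseteq\mathcal F$, the set $DIS(G)$ consists of the points on which two members of $G$ disagree.

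**Remark.** Wiener and El-Yaniv impose the mass condition on the class, keeping only rectangles of mass at least some $\lambda_0$. We impose it on $A^*$, so that the class does not depend on the unknown marginal. The proofs in Section 5 apply unchanged to their class when $\lambda_0\le3/4$. So does the proof of Theorem 6(a), for every $\lambda_0$. Theorem 6(b) applies to their class when $\lambda_0\le\lambda/2$. We do not claim it when $A^*$ lies at the mass constraint.

## 3. A Side-Sensitive Selective Strategy

LESS uses one slack for all comparisons between hypotheses. We let the slack depend on how many sides the two rectangles differ in. Let $k(A,B)\triangleq|\{i:A_i\ne B_i\}|$, and define

$$\epsilon\triangleq\frac4m\ln\frac{432\,dm^2}{\delta},\qquad \sigma_k(p)\triangleq\sqrt{2k\epsilon p}+2k\epsilon .$$

Say that $B$ *beats* $A$ if $\hat R(A)-\hat R(B)>\sigma_{k(A,B)}(\hat\mu(A\triangle B))$.

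> **Strategy 1** Side-sensitive selective strategy
>
> **Input:** $S_m$, $\delta$. **Output:** a selective classifier $(f,g)$.
>
> 1. Let $f$ be any ERM in $\mathcal F$.
> 2. Let $G$ be the set of members of $\mathcal F$ that no member of $\mathcal F$ beats.
> 3. Set $g(x)=1$ if and only if $x\notin DIS(G)$.

The strategy does not use $\beta_1$, $\beta$, $\lambda$ or $\mu$. Its analysis relies on the relative deviation bound of Vapnik and Chervonenkis.

**Theorem 1** (see Dasgupta, Hsu, & Monteleoni, 2007, Lemma 1). *Suppose that a family of events has at most $s$ traces on any $2m$ points, and let $\epsilon'=(4/m)\ln(8s/\delta')$. With probability at least $1-\delta'$, every event $C$ in the family satisfies*
$$|P(C)-\hat P(C)|\le\sqrt{\epsilon'\min\{P(C),\hat P(C)\}}+\epsilon'.$$

For $S\subseteq[d]$, let $A^S$ have the sides of $A$ on $S$ and those of $A^*$ elsewhere. Given nonrandom Borel sets $Z_1,\dots,Z_d\subseteq\mathbb R$, define

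$$W(A,S)\triangleq\{x:\ x_i\in A_i\triangle A_i^*\text{ for some }i\in S,\ \text{ and }x_j\in Z_j\text{ for some }j\notin S\}.$$

**Lemma 2.** *With probability at least $1-\delta$, for every rectangle $A$ and every $S$ of size $k\ge1$,*

$$
\begin{aligned}
|\hat R(A^S)-\hat R(A^*)-\mathcal E(A^S)|&\le\sigma_k\big(\min\{\rho(A^S),\hat\rho(A^S)\}\big),\\
\hat\rho(A^S)&\le2\rho(A^S)+3k\epsilon,\\
\hat\mu(W(A,S))&\le2\mu(W(A,S))+2k\epsilon .
\end{aligned}
$$

*Proof.* Fix $k$. Consider the events $\{A^S(x)\ne y=A^*(x)\}$, $\{A^S(x)=y\ne A^*(x)\}$ and $W(A,S)$, over all $A$ and all $|S|=k$. Intervals have at most $9m^2$ traces on $2m$ points, so these events have at most $3(9dm^2)^k$ traces. Apply Theorem 1 with $\delta'=2^{-k}\delta$, which gives $\epsilon'\le k\epsilon$, and take a union bound over $k$.

The probabilities of the first two events have sum $\rho(A^S)$ and difference $\mathcal E(A^S)$, and likewise empirically. The three claims now follow from $\sqrt p+\sqrt q\le\sqrt{2(p+q)}$ and the AM–GM inequality. □

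**Lemma 3** (pointwise competitiveness). *Strategy 1 is $\delta$-valid on all distributions.*

*Proof.* Work on the event of Lemma 2. For $A\ne A^*$, apply its first inequality with $S=\{i:A_i\ne A_i^*\}$. Since $\mathcal E(A)\ge0$, the rectangle $A$ does not beat $A^*$. Hence $A^*\in G$. An ERM is never beaten, so $f\in G$, and the two agree outside $DIS(G)$. □

## 4. Coverage Bounds

Assume from now on that $\mu$ is a product. Put $t_i(I)\triangleq\mu_i(I\triangle A_i^*)$ and $t(A)\triangleq\sum_it_i(A_i)$. Let $\mathcal E_i(I)$ be the excess risk of $A^*$ after its $i$th side is replaced by $I$.

**Lemma 4.** *For every rectangle $A$ the following hold.*

*(a) $\mu(A\cap A^*)\,t(A)\le\rho(A)\le t(A)$.*

*(b) $|\mathcal E(A)-\sum_i\mathcal E_i(A_i)|\le2t(A)^2$.*

*(c) If $P\in\mathcal P$ and $\rho(A)\le\lambda/2$, then $t(A)\le2\rho(A)/\lambda$ and $\mathcal E(A)\ge b\,t(A)^\kappa$.*

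*Moreover, (d) if all intervals $I$ in some family satisfy $t_i(I)\le s<\mu(A^*)$, then $\mu_i(\bigcup_I(I\triangle A_i^*))\le4s$.*

*Proof.* (a) The upper bound is a union bound. For the lower bound, consider the sets
$$\{x:\ x_i\in A_i\triangle A_i^*,\ \ x_j\in A_j\cap A_j^*\text{ for all }j\ne i\}.$$
They are disjoint, lie in $A\triangle A^*$, and have mass at least $t_i(A_i)\mu(A\cap A^*)$.

(b) Let $N(x)$ count the indices with $x_i\in A_i\triangle A_i^*$. The function
$$(\mathbf 1_A-\mathbf 1_{A^*})-\sum_i(\mathbf 1_{A^{\{i\}}}-\mathbf 1_{A^*})$$
vanishes where $N\le1$. Elsewhere its absolute value is at most $1+N\le3\binom N2$. By independence, $\mathbb E\binom N2\le t(A)^2/2$.

(c) Here $\mu(A\cap A^*)\ge\lambda/2$. Combine (a) with (2).

(d) Each $I$ meets $A_i^*$. Split $I\triangle A_i^*$ into four pieces, according to whether they lie to the left or right of $I\cap A_i^*$, and inside or outside $A_i^*$. Pieces of the same kind are nested intervals of mass at most $s$. □

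The next lemma says that the sides cannot all be cheap to move at once. At small scales its hypothesis forces $\kappa\le2$.

**Lemma 5** (shared budget). *Let $P\in\mathcal P$, $0<s\le T\le\lambda/4$ and $\gamma,\upsilon\ge0$, and suppose that*
$$bs^\kappa\ge2\gamma T+d\upsilon+8T^2.$$
*If $t_i(I_i)\le T$ and $\mathcal E_i(I_i)\le\gamma\,t_i(I_i)+\upsilon$ for every $i$, then $\sum_it_i(I_i)\le s$.*

*Proof.* Otherwise some initial segment $S$ of $[d]$ has $t\triangleq\sum_{i\in S}t_i(I_i)\in(s,2T]$. Let $A$ have sides $I_i$ on $S$ and $A_i^*$ elsewhere. Then $\rho(A)\le\lambda/2$, and Lemma 4 gives
$$bs^\kappa<bt^\kappa\le\mathcal E(A)\le\gamma t+d\upsilon+2t^2\le2\gamma T+d\upsilon+8T^2,$$
a contradiction. □

**Theorem 6.** *There is a constant $C=C(\beta_1,\beta,\lambda)$ such that for every $P\in\mathcal P$, with probability at least $1-\delta$, the output of Strategy 1 is pointwise competitive and satisfies*

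*(a) $\Phi\ge1-Cd\,\big(d\ln(dm/\delta)/m\big)^a$;*

*(b) $\Phi\ge1-C\big(d\ln(dm/\delta)/m\big)^a$, if $\beta>1/2$.*

*Proof.* Set
$$T\triangleq(320\,d\epsilon/b^2)^a,\qquad\gamma\triangleq bT^{\kappa-1}/8 .$$
We may assume $T\le\lambda/4$, since otherwise both claims are trivial for large $C$. In particular, $\gamma\le1$.

Call an interval $I$ *near* for side $i$ if
$$t_i(I)\le T\quad\text{and}\quad\mathcal E_i(I)\le\gamma\,t_i(I)+20\epsilon/\gamma .$$
Let $Z_i$ be the union of $I\triangle A_i^*$ over the near intervals. These sets do not depend on the sample. We work on the event of Lemma 2 for them, and the proof of Lemma 3 gives pointwise competitiveness on this event.

*Step 1: every $A\in G$ has $t(A)\le T$.* Write $\rho=\rho(A)$. Since $A^*$ does not beat $A$, Lemma 2 with $S=[d]$ gives
$$\mathcal E(A)\le\sigma_d(2\rho+3d\epsilon)+\sigma_d(\rho)\le4\sqrt{d\epsilon\rho}+7d\epsilon .$$
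Suppose $\rho=\lambda s/2$ with $s>T$. By (2), the left side is at least $bs^\kappa$. Since $d\epsilon=b^2T^{2\kappa-1}/320$, the right side is at most $bs^\kappa/6+bs^\kappa/40$, a contradiction. Hence $\rho\le\lambda T/2$, and Lemma 4(c) gives $t(A)\le T$.

By Lemma 4(d), $\mu(DIS(G))\le4dT$. This proves (a).

Now let $\kappa<2$. We may assume $20T\le\gamma$, since otherwise $T$ exceeds the constant $(b/160)^{1/(2-\kappa)}$.

*Step 2: $\sum_i\mu_i(Z_i)\le4T$.* Apply Lemma 5 with $s=T$ and $\upsilon=20\epsilon/\gamma$. Its hypothesis holds because
$$2\gamma T=bT^\kappa/4,\qquad d\upsilon=bT^\kappa/2,\qquad 8T^2\le bT^\kappa/20 .$$
Thus $\sum_i\sup_{I\text{ near}}t_i(I)\le T$, and Lemma 4(d) finishes the step.

*Step 3: all sides of every $A\in G$ are near.* Suppose that the set $S$ of sides of $A$ that are not near has size $k\ge1$. Put $t=t(A^S)\le T$. By Step 1, each side in $S$ violates the second condition of nearness. Lemma 4(b) therefore gives
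$$\mathcal E(A^S)\ge\gamma t+20k\epsilon/\gamma-2t^2 .$$

Let $B=A^{[d]\setminus S}$ be obtained by resetting these sides to those of $A^*$, so that $k(A,B)=k$. The function
$$(\mathbf 1_A-\mathbf 1_B)-(\mathbf 1_{A^S}-\mathbf 1_{A^*})=\Big(\prod_{i\in S}\mathbf 1_{A_i}-\prod_{i\in S}\mathbf 1_{A_i^*}\Big)\Big(\prod_{j\notin S}\mathbf 1_{A_j}-\prod_{j\notin S}\mathbf 1_{A_j^*}\Big)$$
is bounded by one. It vanishes outside $W=W(A,S)$, because the sides outside $S$ are near. Independence and Step 2 give $\mu(W)\le4Tt$, so $\hat\mu(W)\le8Tt+2k\epsilon$. Consequently,
$$\hat R(A)-\hat R(B)\ge\mathcal E(A^S)-\sigma_k(t)-8Tt-2k\epsilon,$$
$$\hat\mu(A\triangle B)\le\hat\rho(A^S)+\hat\mu(W)\le4t+5k\epsilon .$$
Since $\sigma_k(4t+5k\epsilon)\le\sqrt{8k\epsilon t}+6k\epsilon$, we obtain
$$\hat R(A)-\hat R(B)-\sigma_k(\hat\mu(A\triangle B))\ge\gamma t+\frac{20k\epsilon}{\gamma}-10Tt-\sqrt{18k\epsilon t}-10k\epsilon .$$
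Now $10T\le\gamma/2$, $\gamma\le1$ and $\sqrt{18k\epsilon t}\le\gamma t/2+9k\epsilon/\gamma$. The right side is therefore at least $k\epsilon/\gamma>0$. So $B$ beats $A$, a contradiction.

It follows that $DIS(G)\subseteq\bigcup_i\{x:x_i\in Z_i\}$, which has mass at most $4T$. This proves (b). □

## 5. Lower Bounds for All Strategies

In this section $\beta_1\ge24$ and $\lambda\le3/4$. We first realize quadratic programs as risk functions of rectangles under the uniform distribution.

Choose *widths* $\omega_i\ge0$ with $\sum_i\omega_i\le1/4$. Split the $i$th axis into $J_i=[0,\omega_i/(1+\omega_i))$ and $K_i=[0,1]\setminus J_i$. For $D\subseteq[d]$, the *cell* $C_D$ consists of the points with $x_i\in J_i$ exactly when $i\in D$. Its volume is $V\prod_{i\in D}\omega_i$, where
$$V=\prod_i(1+\omega_i)^{-1}\in[3/4,1].$$

Consider a multilinear polynomial on the box $\prod_i[0,\omega_i]$,
$$Q(u)=\sum_{1\le|D|\le2}q_D\prod_{i\in D}u_i,\qquad|q_D|\le1 .$$
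Define $P_Q\in\mathcal U$ by letting $\mathbb E[Y\mid X]$ equal $1$ on $C_\emptyset$, equal $-q_D$ on $C_D$ for $1\le|D|\le2$, and vanish elsewhere. For a vertex $u^*$ of the box, let $A(u^*)$ have $i$th side $K_i$ if $u_i^*=0$, and $[0,1]$ if $u_i^*=\omega_i$.

**Lemma 7** (embedding). *If a vertex $u^*$ minimizes $Q$ on the box, then $A(u^*)$ minimizes the risk under $P_Q$. If in addition*
$$\|u-u^*\|_1\le16\,(Q(u)-Q(u^*))^\beta\quad\text{throughout the box},\tag{3}$$
*then $P_Q\in\mathcal P$.*

*Proof.* For a rectangle $A$, put $s_i=|A_i\cap K_i|/|K_i|$, $u_i=|A_i\cap J_i|/|K_i|\in[0,\omega_i]$ and $p=\prod_is_i$. Then
$$\frac{\nu(A)}V=p-\sum_{1\le|D|\le2}q_D\prod_{i\in D}u_i\prod_{i\notin D}s_i\le p-Q(u)+\frac{1-p}3 .$$
The inequality holds because each product of the $s_i$ lies in $[p,1]$, and $\sum_D\prod_{i\in D}u_i\le1/4+1/32$. Since $\nu(A(u^*))=V(1-Q(u^*))$,
$$R(A)-R(A(u^*))\ge\tfrac12(1-p)+\tfrac34\,(Q(u)-Q(u^*)).\tag{4}$$
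This proves the first claim.

Let $A'=\prod_i(A_i\cup K_i)$. We have $\mu(A)/\mu(A')=\prod_i(s_i+u_i)/(1+u_i)\ge p$, and $\mu(A'\triangle A(u^*))\le\|u-u^*\|_1$. By (3) and (4),
$$\rho(A)\le1-p+\|u-u^*\|_1\le2\mathcal E(A)+16\,(4\mathcal E(A)/3)^\beta\le24\,\mathcal E(A)^\beta .$$
Finally, $\mu(A(u^*))\ge V\ge3/4$. □

**Lemma 8.** *Let $\Pi,\Pi'$ be priors on $\mathcal P\cap\mathcal U$, with a designated minimizer $A^*$ for each distribution. Suppose that the laws they induce on $S_m$ are within total variation distance $0.3$. If $A^*(x)=-1$ almost surely under $\Pi$ and $A^*(x)=+1$ almost surely under $\Pi'$, then every strategy that is $\delta$-valid on $\mathcal P\cap\mathcal U$ rejects $x$ with probability at least $1/5$ under $\Pi$.*

*Proof.* Under $\Pi$, it predicts $+1$ with probability at most $\delta$, and $-1$ with probability at most $\delta+0.3$. □

A linear $Q$ already shows that Theorem 6(b) is tight.

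**Theorem 9.** *There is an absolute constant $c>0$ such that every strategy that is $\delta$-valid on $\mathcal P\cap\mathcal U$ has $\mathbb E[1-\Phi]\ge c\min\{1,(d/m)^a\}$ for some $P\in\mathcal P\cap\mathcal U$.*

*Proof.* Take $r=\min\{1/4,(d/8m)^a\}$, $\omega_i=r/d$ and $\gamma=r^{\kappa-1}/2$. Let $Q_0=\gamma\sum_iu_i$, and obtain $Q_j$ by changing the sign of the coefficient of $u_j$. For each of these polynomials,
$$Q(u)-Q(u^*)=\gamma\|u-u^*\|_1\ge\|u-u^*\|_1^\kappa/2,$$
so (3) holds.

The distributions $P_{Q_0}$ and $P_{Q_j}$ differ only on $C_{\{j\}}$, which their minimizers label oppositely. The Kullback–Leibler divergence between their samples is at most $m(r/d)\cdot4\gamma^2\le1/8$. By Pinsker's inequality their distance is at most $1/4$. Apply Lemma 8 to each point of each $C_{\{j\}}$ and integrate. The expected rejection rate under $P_{Q_0}$ is at least $3r/20$. □

For $\beta\le1/2$ we must hide the signs of many weak signals at once. We use a standard duality construction, proved in Appendix A.

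**Lemma 10.** *Let $L\ge1$ be an integer and $\tau=1/(400L)$. There are probability measures $\pi_{+1},\pi_{-1}$ on $\{w:\tau\le|w|\le1\}$ whose first $L$ moments agree, such that $\pi_{+1}(w>0)\ge0.99$ and $\pi_{-1}(w<0)\ge0.99$.*

Assume $\kappa\ge2$ and $d\ge4$. Let $n$ be the largest power of two with $2n\le d$, and set
$$L=\log_2n+3,\qquad\tau=\frac1{400L},\qquad r=\min\Big\{\frac1{600n},\ \Big(\frac{10^{-6}n}{mL}\Big)^a\Big\}.$$

The first $n$ coordinates are *keys*, of width $r/n$. The next $n$ are *locks*, of width $r$. Any others have width zero. A lock is *open* if its variable is at the upper end of its range. Rescale the variables as
$$y_i=2nu_i/r-1\in[-1,1],\qquad z_l=u_{n+l}/r\in[0,1].$$
Let $(h_{li})$ be an $n\times n$ Hadamard matrix, and put $c_l(y)=\frac1n\sum_ih_{li}y_i$. For $w\in[-1,1]^n$, let $Q_w$ be the following polynomial in $u$, with its constant term removed:

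$$\frac{r^\kappa}8\Big[-\frac3{\tau n}\sum_iw_iy_i+\sum_lz_l\big(\tfrac12-c_l(y)\big)\Big]+r^2\sum_{l<l'}z_lz_{l'} .$$

The first term sets the keys to the signs of $w$. The second opens a lock whose Hadamard row matches the keys. The third penalizes opening several locks.

In the variables $u$, the coefficients are as follows.

- Key $i$ has coefficient $-\gamma w_i$, where $\gamma\triangleq300Lr^{\kappa-1}\le1$ because $L\le2n$.
- Each lock has a coefficient of absolute value at most $3r^{\kappa-1}/16$.
- Each pair of locks has coefficient $1$.
- Key $i$ and lock $l$ have coefficient $-r^{\kappa-2}h_{li}/4$.

All lie in $[-1,1]$. The last one is where $\beta\le1/2$ is essential.

Call $w$ *$j$-good* if $\tau\le|w_i|\le1$ for all $i$, and $\operatorname{sign}w_i\ne h_{ji}$ for at most $n/8$ indices.

**Lemma 11.** *If $w$ is $j$-good, then $Q_w$ is minimized at the vertex with $y^*=\operatorname{sign}w$ and only lock $j$ open, and (3) holds.*

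*Proof.* The rows are orthogonal, so $c_j(y^*)\ge3/4$ and $c_l(y^*)\le1/4$ for $l\ne j$. Put
$$\Delta_y=\|y-y^*\|_1/n\le2,\qquad\Delta_z=\|z-z^*\|_1,\qquad N=\|z\|_1 .$$
Then $\|u-u^*\|_1=r\Delta$, where $\Delta=\Delta_y/2+\Delta_z\le N+2$.

We have $|c_l(y)-c_l(y^*)|\le\Delta_y$ and $\sum_{l<l'}z_lz_{l'}\ge N(N-1)_+/2$. Hence
$$Q_w(u)-Q_w(u^*)\ge\frac{r^\kappa}8\Big[(3-N)\Delta_y+\frac{\Delta_z}4\Big]+\frac{r^2}2N(N-1)_+ .$$

If $N\le2$, the right side is at least $r^\kappa\Delta/32$, and $\Delta/4\le1$. If $N>2$, it is at least $-r^2N^2/8+r^2N^2/4\ge(r\Delta/4)^2/8$, and $r\Delta\le1$. In both cases it is at least $(r\Delta/4)^\kappa/8$. This gives (3), since $4\cdot8^\beta\le16$. □

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. If $\beta\le1/2$ and $d\ge4$, then every strategy that is $\delta$-valid on $\mathcal P\cap\mathcal U$ has*
$$\mathbb E[1-\Phi]\ge c\min\Big\{1,\ d\Big(\frac d{m\ln d}\Big)^a\Big\}$$
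*for some $P\in\mathcal P\cap\mathcal U$.*

*Proof.* Let $\tilde\Pi_j$ draw the $w_i$ independently, with $w_i\sim\pi_{h_{ji}}$, and return $P_{Q_w}$. We first compare the sample laws under $\tilde\Pi_1$ and $\tilde\Pi_j$.

Condition on the unlabeled sample, whose law is the same under both. The parameter $w_i$ affects only the labels in $C_{\{i\}}$, where $\mathbb E[Y\mid X]=\gamma w_i$. The blocks of labels in different key cells are independent of each other and of all remaining labels.

Suppose that $m_i$ points fall in $C_{\{i\}}$. When $w_i\sim\pi$, the density of their labels with respect to the uniform distribution on $\{\pm1\}^{m_i}$ is
$$\int\prod_{s\le m_i}(1+\gamma wY_s)\,d\pi(w)=\sum_{S\subseteq[m_i]}\gamma^{|S|}\Big(\int w^{|S|}d\pi\Big)\prod_{s\in S}Y_s .$$
The terms with $|S|\le L$ are the same for $\pi_{+1}$ and $\pi_{-1}$. By Parseval's identity and the Cauchy–Schwarz inequality, the two laws are within total variation distance $\big(\sum_{k>L}\binom{m_i}k\gamma^{2k}\big)^{1/2}$.

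The cell has mass at most $r/n$, so $\mathbb E\binom{m_i}k\le(mr/n)^k/k!$. Our choice of $r$ gives $mr\gamma^2/n\le0.09L$. By Jensen's inequality and $k!\ge(k/e)^k$, the expected distance is at most
$$\Big(\sum_{k>L}(0.09\,eL/k)^k\Big)^{1/2}\le\Big(\sum_{k>L}4^{-k}\Big)^{1/2}\le2^{-L}.$$
Summing over the keys, the two sample laws are within $n2^{-L}=1/8$.

By Markov's inequality, $w$ fails to be $j$-good with probability at most $0.08$ under $\tilde\Pi_j$. Let $\Pi_j$ be $\tilde\Pi_j$ conditioned on $w$ being $j$-good. By Lemmas 7 and 11, $\Pi_j$ is supported on $\mathcal P\cap\mathcal U$. The sample laws under $\Pi_1$ and $\Pi_j$ are within $1/8+0.16<0.3$.

For $j\ge2$, the minimizer labels the lock cell $C_{\{n+j\}}$ negative under $\Pi_1$ and positive under $\Pi_j$. These $n-1$ cells are disjoint, and each has mass at least $3r/4$. By Lemma 8, the expected rejection rate under $\Pi_1$ is at least $3(n-1)r/20$. Some distribution in its support attains this value. The claim follows because $n>d/4$ and $L=O(\ln d)$. □

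**Corollary 13.** *Fix $\beta\in(0,1]$, $\beta_1\ge24$, $\lambda\le3/4$ and $\delta\le1/4$. For $d\ge4$, the minimax expected rejection rate on $\mathcal P$, among strategies that are $\delta$-valid on $\mathcal P$, is given by (1) up to factors polylogarithmic in $dm$. The same holds if validity is required on all distributions.*

*Proof.* Theorems 9 and 12 give the lower bounds. For the upper bounds, run Strategy 1 with confidence parameter $\delta/m$, and apply Lemma 3 and Theorem 6. The failure event contributes at most $1/m\le(d/m)^a$. □

## 6. Computing the Selection Function

Like LESS, Strategy 1 comes without an efficient implementation. We now ask when a polynomial-time strategy can be valid on all of $\mathcal U$ and have high coverage on $\mathcal P\cap\mathcal U$. Running time covers training and evaluation at one test point, so lazy evaluation is allowed.

We use two known hardness results.

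**Theorem 14.** *The input is a graph and an integer $k$.*

*(a) (Feige et al., 1996; Arora & Safra, 1998.) It is NP-hard to distinguish graphs with an independent set of size $k$ from graphs whose independent sets all have size less than $k/4$.*

*(b) (Manurangsi, 2017, Theorem 1 of the revised version.) Suppose that a randomized polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\frac1{64}\binom k2$ edges. Then, for some $c>0$, 3SAT on $n$ variables has a randomized algorithm running in time $O(2^{n^{1-c}})$.*

Manurangsi states a stronger gap, for deterministic algorithms. His reduction is deterministic, so it transfers randomized algorithms as well.

**Theorem 15.** *Let $\beta\le1/2$, $\beta_1\ge24$ and $\lambda\le3/4$. Suppose that a strategy uses $\operatorname{poly}(d)$ examples and time, is $\frac14$-valid on $\mathcal U$, and has $\mathbb E[1-\Phi]\le1/50$ on every $P\in\mathcal P\cap\mathcal U$. Then 3SAT has a randomized $O(2^{n^{1-c}})$-time algorithm for some $c>0$. If $\beta<1/2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

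*Proof.* Consider the following promise problem, for a graph $H$ on $n$ vertices and $8\le k\le n$.

- YES: $H$ has an independent set of size $k$.
- NO: every set of $s\ge k/4$ vertices spans at least $\chi\binom s2$ edges.

The problem in Theorem 14(a) reduces to this one with $\chi=n^{-2}$. The problem in Theorem 14(b) reduces to it with $\chi=1/2$, by complementing the graph. Indeed, in its sparse case a set of size at least $k$ has density at most $1/64$ by averaging, and a set of size $s\in[k/4,k]$ spans at most $\frac1{64}\binom k2\le\frac12\binom s2$ edges. Instances with $k<8$ can be solved by enumeration.

Condition (2) weakens as $\beta$ decreases. So it suffices to treat $\kappa=2$ with $\chi=1/2$, and rational $\kappa>2$ with $\chi=n^{-2}$. In either case, choose an integer $\ell\ge n$, polynomial in $n$, such that $r=1/(8\ell)$ satisfies
$$(rn)^{\kappa-2}\le2\chi.\tag{5}$$

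Use $n$ keys of width $r/k$ and $\ell$ locks of width $r$, so $d=n+\ell$. Put $y_i=ku_i/r\in[0,1]$, $z_l=u_{n+l}/r$, $U=\frac1k\sum_iy_i$ and $N=\sum_lz_l$. Define
$$Q=\frac{r^\kappa}8\Big[\frac U8+N\Big(\frac34-U\Big)\Big]+r^2\Big[\frac1{k^2}\sum_{ij\in H}y_iy_j+\sum_{l<l'}z_lz_{l'}\Big].$$
The widths sum to at most $1/4$, and all coefficients in $u$ lie in $[-1,1]$. We can sample $P_Q$ in polynomial time, to any polynomial number of bits.

*YES case.* An independent set of size $k$ and one open lock give $Q<0$, whereas $Q\ge0$ when $N=0$. A multilinear function attains its minimum at a vertex, so some minimizing vertex has an open lock. By symmetry, each lock is open in some minimizing vertex. By Lemma 7 and validity, the strategy predicts $-1$ at any given point of a lock cell $C_{\{n+l\}}$ with probability at most $1/4$.

*NO case.* Every set of $s$ vertices spans at least $\frac\chi2(s-k/4)_+^2$ edges. Include each vertex $i$ independently with probability $y_i$. Jensen's inequality gives
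$$k^{-2}\sum_{ij\in H}y_iy_j\ge\tfrac\chi2U'^2,\qquad U'\triangleq(U-1/4)_+ .$$
Put $N'=(N-1)_+$. Then $N(3/4-U)\ge N/2-NU'$, and
$$NU'\le N^2/4+U'^2\le N/4+NN'/4+U'^2 .$$
By (5), $r^\kappa/8\le\chi r^2/4$. Therefore
$$Q\ge\frac{r^\kappa}8\Big(\frac U8+\frac N4\Big)+\frac{r^2}4\big(\chi U'^2+NN'\big).$$

For $U\le1$ the linear term gives $Q\ge(rU)^\kappa/64$. For $1<U\le n$ the quadratic term and (5) give the same bound. Splitting at $N=2$ likewise gives $Q\ge(rN/2)^\kappa/16$. Hence
$$\|u\|_1=rU+rN\le(64^\beta+2\cdot16^\beta)\,Q^\beta\le16\,Q^\beta .$$
By Lemma 7, $P_Q\in\mathcal P$, and the minimizer $A(0)$ is negative on all lock cells.

These cells have total mass at least $3/32$. At a uniformly random point of their union, the strategy therefore predicts $-1$ with probability at least $\frac34-\frac{32}3\cdot\frac1{50}>\frac12$. Repeating this experiment distinguishes the two cases. □

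For $\beta>1/2$ we locate the best rectangle to constant accuracy, and then use Lemma 5 to halve the uncertainty repeatedly. The first step uses the following tool, proved in Appendix A.

**Lemma 16.** *Fix $\xi\in(0,1)$. Let $\psi:[0,1]^d\to[-2,2]$, and suppose that an oracle returns $\int_A\psi$ for any rectangle $A$, to a sufficiently fine inverse-polynomial accuracy. Then a rectangle maximizing $\int_A\psi$ to within $\xi$ can be found in $\operatorname{poly}(d)$ time. Both polynomials depend only on $\xi$.*

**Theorem 17.** *Fix $\beta>1/2$, $\beta_1$ and $\lambda$. There is a strategy that, given $\alpha\in(0,1)$ and $\delta$, uses $\operatorname{poly}(d,1/\alpha,\ln(1/\delta))$ examples and time and is $\delta$-valid on $\mathcal U$. For every $P\in\mathcal P\cap\mathcal U$, it has $\Phi\ge1-\alpha$ with probability at least $1-\delta$.*

*Proof.* Let $\zeta\le\alpha^2/(16d^3)$ be a sufficiently small inverse polynomial, with $1/\zeta$ an integer. Rectangles have VC dimension $2d$. With polynomially many examples, with probability at least $1-\delta$, we therefore have $|\hat\nu(A)-\nu(A)|\le\zeta$ for all rectangles. We work on this event. The strategy performs several checks, and abstains everywhere if one fails.

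Since $\kappa<2$, we can fix a constant $T_0\le\lambda/12$ such that $b(T/8)^\kappa\ge92T^2$ for all $T\le T_0$.

*Initialization.* Let $\eta(x)=\mathbb E[Y\mid X=x]$, and let $c\in(0,1)$ be a small constant. Apply Lemma 16 to $\eta$, with $\xi=c^2$, and call the result $B$. Apply it again to $\eta+c(1-2\cdot\mathbf 1_B)$, whose integral over $A$ is $\nu(A)+c\mu(A\triangle B)-c\mu(B)$. This yields a number $\hat v\in[v,v+2c^2]$, where
$$v=\sup_A\{\nu(A)-\nu(B)+c\mu(A\triangle B)\}.$$

Taking $A=A^*$ shows that $\rho(B)\le\hat v/c$ for every $P\in\mathcal U$. Check that $\mu(B)\ge3\lambda/4$ and $\hat v/c\le\lambda T_0/2$. If both hold, then $\mu(B\cap A^*)\ge\lambda/2$, and Lemma 4(a) gives $t(B)\le T_0$.

If $P\in\mathcal P$, then $\rho\le\beta_1\sqrt{\mathcal E}$. So $\rho(B)\le\beta_1c$, and
$$v\le c^2+\beta_1c^2+\sup_{s\ge0}(c\beta_1\sqrt s-s)=O(c^2).$$
Both checks then pass, provided $c$ is small enough.

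*Halving.* Suppose we know that $t(B)\le T$, where $\alpha/(4d)<T\le T_0$. Note that $d\zeta\le T^2$. Let $\nu_i(I)$ be the value of $\nu$ on $B$ with its $i$th side replaced by $I$. By independence,
$$\big|\nu_i(I')-\nu_i(I)-(\mathcal E_i(I)-\mathcal E_i(I'))\big|\le T|I\triangle I'|.\tag{6}$$

Consider intervals with endpoints in $\zeta\mathbb Z$. Call such an interval $I$ a *candidate* for side $i$ if $|I\triangle B_i|\le2T$ and
$$\hat\nu_i(I')-\hat\nu_i(I)\le T|I\triangle I'|+3\zeta\quad\text{for every such }I'.$$
Let $I_i^\circ$ be $A_i^*$ with its endpoints rounded. Then $t_i(I_i^\circ)\le\zeta$ and $\mathcal E_i(I_i^\circ)\le\zeta$. By (6) and $\mathcal E_i\ge0$, it is a candidate.

Pick any candidate $B_i'$ for each side, and compute
$$T'=\sum_i\Big(\zeta+\max_{I\text{ candidate}}|I\triangle B_i'|\Big).$$
Then $t(B')\le T'$ for every $P\in\mathcal U$. Check that $T'\le T/2$, and continue with $(B',T/2)$.

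This check passes when $P\in\mathcal P$. Each candidate has $t_i(I)\le3T$, and comparing it with $I_i^\circ$ through (6) gives $\mathcal E_i(I)\le2T\,t_i(I)+8\zeta$. Apply Lemma 5 with its parameters $(s,T,\gamma,\upsilon)$ set to $(T/8,3T,2T,8\zeta)$. Its hypothesis holds by the choice of $T_0$. Hence $\sum_i\max_It_i(I)\le T/8$, and $T'\le T/4+d\zeta\le T/2$.

*Output.* After $O(\ln(d/\alpha))$ rounds we have $T\le\alpha/(4d)$. Predict with $B$, and abstain whenever some $x_i$ is within $T$ of an endpoint of $B_i$. Since $|B_i\triangle A_i^*|\le T<|A_i^*|$, corresponding endpoints differ by at most $T$. Every prediction therefore agrees with $A^*$, and the rejected mass is at most $4dT\le\alpha$. □

## 7. Related Work

Pointwise-competitive classification was introduced for realizable problems by El-Yaniv and Wiener (2010), and extended to noisy problems by Wiener and El-Yaniv (2015). The latter analysis uses the disagreement coefficient bound for rectangles of Wiener, Hanneke, and El-Yaniv (2015). Gelbhart and El-Yaniv (2019) removed the Bernstein assumption. They obtained a rejection rate of $\tilde O(\theta\cdot(R(A^*)+d/m))$, where $\theta$ is the disagreement coefficient, and related rates of this form to active learning. Their bound does not tend to zero when $R(A^*)>0$.

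Variance-dependent comparisons between hypotheses are standard in active learning (Dasgupta et al., 2007; Koltchinskii, 2010; Hanneke, 2011). Theorem 6(a) follows from those techniques, and we do not claim it as new. To our knowledge it is the best previously available bound under our assumptions. Theorem 6(b) improves it by a factor of $d$ for $\beta>1/2$, and Theorem 12 shows that it is optimal, up to logarithms, for $\beta\le1/2$. The disagreement coefficient depends only on $\mu$ and $A^*$, so it cannot tell these two regimes apart.

Slacks that depend on the combinatorial distance between two solutions also appear in combinatorial pure exploration (Cao & Krishnamurthy, 2019). Zhang and Chaudhuri (2014) shrink the disagreement region by permitting some disagreements with the target, which our model forbids. Takatsu and Kuchibhotla (2025) construct confidence sets for general risk minimizers and bound their diameter. Our problem instead concerns the mass of their disagreement region.

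Theorem 9 adapts the usual hypercube construction for classification lower bounds (see Massart & Nédélec, 2006). Lemma 8 is the familiar testing argument for confidence statements (see Low, 1997). Priors with matching moments come from the estimation of nonsmooth functionals (Lepski, Nemirovski, & Spokoiny, 1999; Cai & Low, 2011).

Ben-David, Eiron, and Long (2003) proved that ERM over rectangles is hard to approximate on worst-case samples. Theorem 15 holds under the uniform marginal, requires coverage only on Bernstein instances, and does not restrict the form of the output. Encoding independent sets by quadratic programs goes back to Motzkin and Straus (1965). The low-rank reduction in Lemma 16 follows the approach of Diakonikolas et al. (2021) to proper learning of Gaussian halfspaces. Requiring validity for arbitrary labels, and success under a noise condition, parallels the testable learning model of Goel et al. (2025).

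## 8. Concluding Remarks

For rectangles, the price of certification depends on whether the excess risk is guaranteed to grow faster than quadratically near the optimum. Our statements fix the parameters and let $d$ grow. The constant in Theorem 6(b) diverges as $\beta$ decreases to $1/2$.

Several questions remain. The distributions in Theorem 12 have Bayes classifiers that are not rectangles, and we do not know whether the jump persists when the Bayes classifier is a rectangle. The strategy of Theorem 17 uses many more examples than Strategy 1, so it is open whether the optimal rate can be attained in polynomial time. We have also left the exact logarithmic factors undetermined.

## Appendix A. Some Proofs

*Proof of Lemma 10.* Let $\Theta=\{w:\tau\le|w|\le1\}$. Let $p$ be a polynomial of degree at most $L$, and put $M=\max_{[-1,1]}|p|$. Bernstein's polynomial inequality, $|p'(w)|\le LM/\sqrt{1-w^2}$, gives $|p'|\le2LM$ on $[-\tau,\tau]$. Hence $M\le\max_\Theta|p|+2L\tau M$, so $M\le2\max_\Theta|p|$. It follows that
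$$|p(\tau)-p(-\tau)|\le4L\tau M\le\tfrac1{50}\max_\Theta|p| .$$

By the Hahn–Banach and Riesz theorems, some signed measure $\varsigma$ on $\Theta$, of total variation at most $1/50$, satisfies $\int p\,d\varsigma=p(\tau)-p(-\tau)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts $\varsigma_\pm$ have the same mass $h\le1/100$. Writing $\boldsymbol\delta_w$ for a point mass, set
$$\pi_{+1}=\frac{\boldsymbol\delta_\tau+\varsigma_-}{1+h},\qquad\pi_{-1}=\frac{\boldsymbol\delta_{-\tau}+\varsigma_+}{1+h}.$$
These measures have the required properties. □

*Proof of Lemma 16.* It suffices to achieve error $O(\xi)$. Rounding endpoints to a grid with $M=\lceil d/\xi\rceil$ cells per axis changes an integral by $O(\xi)$. A rectangle of volume less than $\xi$ has integral within $2\xi$ of that of the empty rectangle. So we need only compete with grid rectangles of volume at least $\xi$.

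*Expansion.* Let $H_i$ be the Euclidean space of mean-zero functions of $x_i$ that are constant on grid cells, and let $H=\bigoplus_iH_i$. For a grid rectangle $A$ of positive volume, define $\phi\in H$ by $\phi_i=\mathbf 1_{A_i}/|A_i|-1$. Then
$$\mathbf 1_A=\mu(A)\prod_i(1+\phi_i),\qquad\|\phi\|^2=\sum_i(1/|A_i|-1)\le1/\mu(A).$$
Define symmetric multilinear forms on $H$ by
$$\Gamma_k(\phi^1,\dots,\phi^k)=\frac1{k!}\sum_{i_1,\dots,i_k\text{ distinct}}\int\psi\,\phi^1_{i_1}\cdots\phi^k_{i_k}.$$
Then $\int_A\psi=\mu(A)\sum_{k\ge0}\Gamma_k(\phi,\dots,\phi)$.

Choose an orthonormal basis of each $H_i$. Products of basis functions from distinct $H_i$ are orthonormal, so Bessel's inequality bounds the squared Frobenius norm of $\Gamma_k$ by $4/k!$. If $\mu(A)\ge\xi/2$, then $\|\phi\|\le F\triangleq\sqrt{2/\xi}$. Choose a constant $L$ with $\sum_{k>L}2F^k/\sqrt{k!}\le\xi$. The terms with $k>L$ then contribute at most $\xi$.

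*Reduction of dimension.* Let $s>0$ be a small constant. View $\Gamma_k$ as a matrix whose rows correspond to its first argument. It has at most $4/s^2$ singular values above $s$. Let $\Lambda$ be the orthogonal projection onto the span of the corresponding left singular vectors, over $1\le k\le L$. Its rank is constant. Replacing the arguments $\phi$ by $\Lambda\phi$, one at a time, changes $\Gamma_k(\phi,\dots,\phi)$ by at most $ksF^k$.

Call $(\ln\mu(A),\Lambda\phi)$ the *signature* of $A$. Suppose that two grid rectangles of volume at least $\xi/2$ have signatures within distance $s$. Their integrals then differ by at most $2\xi+O_{L,F}(s)$. Fix $s\le\ln2$ so that this is at most $3\xi$.

*Search.* The signature lies in a space of constant dimension, and it is a sum of $d$ vectors, one for each side. Allow only sides of length at least $\xi$, so that these vectors have bounded norm. Round each vector to a lattice with covering radius $s/(2d)$. The partial sums then take polynomially many values. Dynamic programming over the sides finds one representative rectangle for each attainable rounded sum.

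Every grid rectangle of volume at least $\xi$ has a representative whose signature is within $s$ of its own. This representative has volume at least $e^{-s}\xi\ge\xi/2$, so its integral is within $3\xi$. Use the oracle to choose the best among the representatives and the empty rectangle.

Finally, for $k\le L$, each entry of $\Gamma_k$ is an explicit combination of at most $M^k$ integrals over rectangles, with coefficients at most $M^{k/2}$ in absolute value. The oracle therefore gives each $\Gamma_k$ to Frobenius error $s$. Using these estimates, with singular vectors computed to inverse-polynomial accuracy, changes only the constants above. □
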